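# A Refinement Operator for $\mathcal{ALER}$ That Is Minimal Except When Introducing $\bot$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Badea and Nienhuys-Cheng constructed a complete and proper refinement operator for the description logic $\mathcal{ALER}$. They conjectured that completeness can be achieved with only minimal steps, apart from steps that introduce $\bot$. We prove this conjecture for every finite vocabulary, also in the presence of a background taxonomy (propositional axioms and role inclusions). Our operator is *complete*, *proper* and decidable. Each of its steps is either minimal or overwrites a single subconcept of a reduced normal form with $\bot$. No step of the second kind can be replaced by finitely many minimal steps. In the same setting, we show that it is decidable whether minimal steps alone lead from one concept to another, and that from $\top$ they reach exactly the concepts whose normal form does not contain $\bot$.

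## 1 Introduction

Inductive Logic Programming treats learning as a search through hypotheses ordered by generality, with a refinement operator supplying the moves. The operator should be complete, so that no hypothesis is out of reach. Its steps should be minimal, so that no hypothesis is skipped.

Badea and Nienhuys-Cheng [3] carried this approach over to description logics (DLs). They constructed a complete and proper operator for $\mathcal{ALER}$ and observed that no complete operator for this logic is minimal. They conjectured that $\bot$ is the only obstacle: some complete operator should have only minimal steps, except for steps that introduce $\bot$ in a subconcept, such as the step from $\forall R.C$ to $\forall R.\bot$. This property is announced in the abstract of [3], but Section 3.2 of that paper leaves it as a conjecture.

Later work concentrated on other logics. Lehmann and Hitzler [11] determined which properties of operators can be combined in expressive DLs such as $\mathcal{ALC}$. Lehmann and Haase [10] gave a locally finite, complete and proper operator for $\mathcal{EL}$, which has neither value restrictions nor $\bot$. The closest work is that of Kriegel [8, 9], who determined the minimal steps of $\mathcal{EL}$ and studied the effect of adding $\bot$ or a terminology. In $\mathcal{EL}$ itself every concept has finitely many subsumers, so minimal steps suffice. Finite sets of least generalizations, called *frontiers*, were constructed by ten Cate and Dalmau [5] for classes of conjunctive queries, and by ten Cate, Koudijs and Ozaki [6] for at-least restrictions. These constructions do not cover value restrictions together with $\bot$, and to our knowledge the conjecture has remained open.

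*Example 1.* Let $P$ be the only primitive role. The operator of [3] refines $\exists P.\top$ to $\exists P.\top\sqcap\forall P.A$ in one step. This step introduces no $\bot$, yet it skips $\exists P.A$.

Inserting the skipped concepts is not always possible. The step from $C=\exists P.\forall P.\bot$ to $C\sqcap\forall P.A$ also introduces no $\bot$, but it skips the infinitely many concepts $C\sqcap\exists P.(A\sqcap\forall P.E)$.

This paper proves the conjecture in a strong form (Theorem 11). The exceptional steps of our operator act on one position of a reduced normal form, and each joins two concepts that no finite chain of minimal steps can join. The result holds relative to a taxonomy, whereas [3] left minimality relative to background knowledge for future work. We also determine how far minimal steps alone can go (Theorems 12 and 13).

The main tool is a dichotomy (Proposition 10). Below any given subsumer, a concept either has a finite frontier or can be approximated arbitrarily closely by concepts that are one $\bot$-step away from it.

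## 2 The hypothesis space in Description Logics

Fix finitely many atomic concepts $A$ and finitely many primitive roles $P$, with at least one primitive role. The roles and concepts of $\mathcal{ALER}$ are

$$R::=P\mid R\sqcap R,\qquad C::=\top\mid\bot\mid A\mid\neg A\mid C\sqcap C\mid\forall R.C\mid\exists R.C,$$

with the usual semantics. A *taxonomy* $\mathcal T$ is a finite satisfiable set of inclusions, each either between Boolean combinations of atomic concepts or between roles. The setting of [3] is $\mathcal T=\emptyset$.

Subsumption $\sqsubseteq$ and consistency always refer to a fixed taxonomy. We identify equivalent concepts, and likewise equivalent roles, so there are finitely many roles. We write $[D,C]$ for $\{F: D\sqsubseteq F\sqsubseteq C\}$, and $(D,C]$ for this set without $D$.

**Definition 1.** A *downward refinement operator* $\rho$ maps each concept to a set of concepts that it subsumes. It is

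- *complete* if $D\sqsubset C$ implies that a finite chain of $\rho$-steps leads from $C$ to $D$;
- *weakly complete* if this holds for $C=\top$;
- *proper* if $D\in\rho(C)$ implies $D\sqsubset C$;
- *locally finite* if every $\rho(C)$ is finite.

A step from $C$ to $D$ is *minimal*, or a *cover*, if $(D,C]=\{C\}$. We then write $C\succ D$.

A *label* is a possibly empty conjunction of atoms and negated atoms. The following is a variant of the structural characterization of subsumption in $\mathcal{ALE}$ [2].

**Proposition 2.** *Let $C=\alpha\sqcap\bigsqcap_i\forall S_i.C_i\sqcap\bigsqcap_j\exists R_j.D_j$, where $\alpha$ is a label or $\bot$. Put $C_R=\bigsqcap\{C_i:R\sqsubseteq S_i\}$. Then $C$ is consistent iff $\alpha$ and all $D_j\sqcap C_{R_j}$ are consistent. In that case:*

*(a) for a label $\beta$, $C\sqsubseteq\beta$ iff $\alpha\sqsubseteq\beta$;*

*(b) $C\sqsubseteq\forall R.E$ iff $C_R\sqsubseteq E$;*

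*(c) $C\sqsubseteq\exists R.E$ iff $R_j\sqsubseteq R$ and $D_j\sqcap C_{R_j}\sqsubseteq E$ for some $j$.*

*Proof.* Necessity of the consistency condition and the "if" parts of (a)–(c) are immediate.

For the rest, take disjoint models of $\mathcal T$ with elements $x_j$ in $D_j\sqcap C_{R_j}$. Add a new element $x$ whose atoms satisfy $\alpha$ and $\mathcal T$. Link $x$ to $x_j$ by exactly the primitive roles that subsume $R_j$. This link belongs to a role $S$ iff $R_j\sqsubseteq S$. So we obtain a model of $\mathcal T$ in which $x$ belongs to $C$.

If the right-hand side of (a) fails, choose the atoms of $x$ to violate $\beta$. If that of (b) fails, add in the same way an $R$-successor in $C_R$ but outside $E$. If that of (c) fails, choose $x_j$ outside $E$ whenever $R_j\sqsubseteq R$. ∎

A *pair* $(R,E)$ consists of a role and a consistent concept. Put $(R,E)\le(S,F)$ if $R\sqsubseteq S$ and $E\sqsubseteq F$. For a set $W$ of pairs, ${\uparrow}W$ is the set of pairs above or equal to a member of $W$.

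**Definition 3.** A *description* $\langle\ell,v,W\rangle$ consists of

- a consistent label $\ell$;
- a family $v$ of concepts $v_R$, one for each role, that is *monotone*: $R\sqsubseteq S$ implies $v_R\sqsubseteq v_S$;
- a finite set $W$ of pairs that are *admissible* for $v$, meaning that $E\sqsubseteq v_R$ for $(R,E)\in W$.

It denotes the concept $\ell\sqcap\bigsqcap_R\forall R.v_R\sqcap\bigsqcap_{(R,E)\in W}\exists R.E$.

By Proposition 2, descriptions denote exactly the consistent concepts, and

$$\langle\ell',v',W'\rangle\sqsubseteq\langle\ell,v,W\rangle\iff \ell'\sqsubseteq\ell,\quad v'_R\sqsubseteq v_R\text{ for all }R,\quad W\subseteq{\uparrow}W'.\tag{1}$$

So a consistent concept $C$ has a unique description in which $W$ is an antichain. We call its components the *label*, the *values* $C_R=v_R$ and the *witnesses* of $C$. The values and the concepts in the witnesses are the *fillers* of $C$. When we say "let $C=\langle\ell,v,W\rangle$", we mean this description. The family $v[R:=w]$ is $v$ with $v_R$ replaced by $w$.

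The *normal form* of $C$ is obtained by writing the fillers recursively in this way, omitting conjuncts $\forall R.\top$ and writing inconsistent concepts as $\bot$. It is computable, and it has no redundant existential restrictions.

**Definition 4.**

- The *depth* $d(C)$ is the least nesting depth of restrictions in a concept equivalent to $C$.
- $\mathcal K_k$ is the set of concepts that can be written with every value restriction in the scope of fewer than $k$ restrictions.
- $C$ is *$\bot$-free* if its normal form does not contain $\bot$.
- $C$ is *unbounded* if there are roles $R_1,R_2,\dots$ such that $C,\ C_{R_1},\ (C_{R_1})_{R_2},\dots$ are all consistent. Otherwise it is *bounded*.

There are finitely many concepts of each depth. The set $\mathcal K_k$ is closed under $\sqcap$ and contains all concepts of depth at most $k$. Proposition 2 gives the following facts about a consistent concept $C$.

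- For $k\ge1$, $d(C)\le k$ iff all fillers have depth at most $k-1$. Also, $d(C)=0$ iff all values are $\top$ and there are no witnesses.
- For $k\ge1$, $C\in\mathcal K_k$ iff all fillers are in $\mathcal K_{k-1}$. Also, $C\in\mathcal K_0$ iff all values are $\top$ and all fillers are in $\mathcal K_0$.
- $C$ is unbounded iff one of its values is. Consistent labels are unbounded, so boundedness is decidable by recursion on depth.

Contrary to a remark in [3], $\mathcal{ALER}$ has infinite ascending chains, such as $\forall P.\bot\sqsubset\forall P.\forall P.\bot\sqsubset\cdots$. The sets $\mathcal K_k$ serve to exclude them.

**Proposition 5.**

*(a) Every subsumer of a $\bot$-free concept $C$ is $\bot$-free and has depth at most $d(C)$. A consistent member of $\mathcal K_0$ is $\bot$-free, and its subsumers lie in $\mathcal K_0$.*

*(b) If $V\in\mathcal K_k$ is bounded, then every $C\sqsubseteq V$ has depth at most $k$.*

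*(c) $\mathcal K_k$ contains no infinite strictly ascending chain.*

*Proof.* (a) Let $C\sqsubseteq F$. By (1), each value of $F$ subsumes a value of $C$, and each witness of $F$ lies above or equals a witness of $C$. All claims follow by induction on $d(C)$.

(b) Use induction on $k$. If $k=0$, then $V=\bot$, since otherwise its values would be $\top$. If $k\ge1$ and $C$ is consistent, every filler of $C$ is subsumed by a value of $V$. These values are bounded and lie in $\mathcal K_{k-1}$.

(c) For $k=0$, use (a). For $k\ge1$, suppose there is such a chain. By (1) and induction, its labels and values are eventually constant. From then on, consecutive witness sets satisfy $W_{i+1}\ne W_i$ and $W_{i+1}\subseteq{\uparrow}W_i$.

Both sets are antichains. So $W_{i+1}$ arises from $W_i$ by deleting at least one pair and adding finitely many pairs, each strictly above a deleted one. By induction, pairs with concepts in $\mathcal K_{k-1}$ have no infinite ascending chain. The multiset extension of a well-founded order is well-founded [7], so this process cannot go on forever. ∎

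## 3 An $\mathcal{ALER}$ refinement operator

A complete operator must contain every cover. We first describe the covers and then add the steps that introduce $\bot$.

### 3.1 Minimal steps

Let $C=\langle\ell,v,W\rangle$.

**Rules for minimal steps**

$[Lab]$ $\quad C\succ\langle\ell',v,W\rangle$ if $\ell'$ is maximal among the consistent labels strictly below $\ell$.

$[\forall]$ $\quad C\succ\langle\ell,v[R:=w],W\rangle$ if $v_R\succ w$ and the result is a description.

$[\exists]$ $\quad C\succ\langle\ell,v,W\cup\{p\}\rangle$ if $p$ is maximal among the admissible pairs outside ${\uparrow}W$.

**Proposition 6.** *For consistent $D$, we have $C\succ D$ iff $D$ is obtained from $C$ by one of these rules.*

*Proof.* Let $D=\langle\ell',v',W'\rangle\sqsubset C$. Since $W'$ is also admissible for $v$, we have a chain of descriptions

$$C\sqsupseteq\langle\ell,v,W'\rangle\sqsupseteq\langle\ell,v',W'\rangle\sqsupseteq D.$$

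So a cover changes only one component. By (1), if only one component changes, all concepts in $[D,C]$ share the other two. For the label this gives $[Lab]$.

Suppose only the values change. Choose a most general $R$ with $v'_R\ne v_R$. For each $w\in[v'_R,v_R]$, the family $v'[R:=w]$ is monotone and yields a concept in $[D,C]$. So $C\succ D$ holds exactly when the families differ only at $R$ and $v_R\succ v'_R$.

Suppose only the witnesses change. Let $N$ be the set of admissible pairs in ${\uparrow}W'\setminus{\uparrow}W$. A concept in $[D,C]$ is determined by the members of $N$ that it implies. Distinct $p\in N$ give distinct concepts $\langle\ell,v,W\cup\{p\}\rangle$, all in $[D,C]$ and different from $C$. So $C\succ D$ iff $|N|=1$, which is $[\exists]$. ∎

In particular, *along a chain of covers between consistent concepts, each value either stays fixed or moves by a cover.*

A cover may also introduce $\bot$. If $A$ and $P$ are the only symbols and $\mathcal T=\emptyset$, then $A\sqcap\forall P.\bot\succ\bot$, and hence $\forall P.(A\sqcap\forall P.\bot)\succ\forall P.\bot$. The concept overwritten here is bounded. The exceptional steps will overwrite only unbounded concepts.

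### 3.2 Steps introducing $\bot$

**Rules for $\bot$-steps** (with $C=\langle\ell,v,W\rangle$)

$[\bot]$ $\quad C\rightsquigarrow_\bot\bot$ if $C$ is unbounded.

$[\forall\bot]$ $\quad C\rightsquigarrow_\bot\langle\ell,v[R:=w],W\rangle$ if $v_R\neq\top$, $v_R\rightsquigarrow_\bot w$ and the result is a description.

$[\exists\bot]$ $\quad C\rightsquigarrow_\bot\langle\ell,v,(W\setminus\{(R,E)\})\cup\{(R,G)\}\rangle$ if $(R,E)\in W$, $E\rightsquigarrow_\bot G$ and $G\ne\bot$.

A $\bot$-step thus overwrites with $\bot$ either the whole normal form or the filler of exactly one value restriction occurring in it. The latter is a restricted form of the exceptional rule $[\forall C]$ of [3]. A step to the concept $\bot$ itself is needed only if $\bot$ counts as a hypothesis.

**Definition 7.** $\rho(C)=\{D: C\succ D\}\cup\{D: C\rightsquigarrow_\bot D\}$.

*Example 2.* For $\mathcal T=\emptyset$, the second step of Example 1 is replaced by

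$$C\ \succ\ C\sqcap\exists P.A\ \succ\ C\sqcap\exists P.(A\sqcap\forall P.A)\ \rightsquigarrow_\bot\ \exists P.(A\sqcap\forall P.\bot)\ \succ\ C\sqcap\forall P.A .$$

To find such chains in general, we work backwards from the target.

**Definition 8.** Let $E\sqsubseteq V$. A *frontier of $E$ in $V$* is a finite set $\Phi\subseteq(E,V]$ such that every member of $(E,V]$ subsumes a member of $\Phi$.

An *$n$-approximation* of $E$ is a concept $E'\sqsupset E$ such that $H\sqsubseteq E'$ implies $H\sqsubseteq E$ for every $H$ of depth at most $n$.

**Lemma 9.** *Let $G'$ be an $n$-approximation of $G$ in (a) and (b).*

*(a) We have $d(G')>n$. If $G$ is consistent, a pair $q\le(R,G')$ whose concept has depth at most $n$ satisfies $q\le(R,G)$.*

*(b) Let $Q$ be $\forall$ or $\exists$. If $E\sqsubset E'\sqsubseteq QR.G'$ and $E=E'\sqcap QR.G$, then $E'$ is an $n$-approximation of $E$.*

*(c) If $V$ is unbounded along $R_1,R_2,\dots$, then $V^{(n)}=V\sqcap\exists R_1.\cdots\exists R_{n+1}.\top$ is an unbounded $n$-approximation of $\bot$.*

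*(d) If $C\succ D$ and $D$ is bounded, then $C$ is bounded.*

*Proof.* Part (a) is immediate from the definition.

(b) The fillers of a consistent $H$ of depth at most $n$ have depth at most $n$. So by Proposition 2, $H\sqsubseteq QR.G'$ implies $H\sqsubseteq QR.G$.

(c) By Proposition 2, $V\sqcap\exists R.X$ is consistent iff $V$ and $V_R\sqcap X$ are. By induction on $n$, $V^{(n)}$ is consistent. It has the same values as $V$, so it is unbounded. By Proposition 2(c) and induction, no consistent concept of depth at most $n$ implies $n+1$ nested existential restrictions.

(d) Use induction on $d(D)$. If $D=\bot$ and $C$ were unbounded, $C^{(n)}$ would lie strictly between them for $n\ge d(C)$. If $D$ is consistent, its values are bounded and have smaller depth. Each value of $C$ equals or covers the corresponding value of $D$, so it is bounded too. ∎

**Proposition 10.** *Let $E\sqsubseteq V$, with both in $\mathcal K_k$. Exactly one of the following holds, and we can decide which.*

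*(i) $E$ has a frontier in $V$. We can then compute one that lies in $\mathcal K_k$ and whose members have depth at most $\max(d(E),d(V))$.*

*(ii) For every $n$ there is an $n$-approximation $E'\in\mathcal K_k$ of $E$ with $E'\sqsubseteq V$ and $E'\rightsquigarrow_\bot E$.*

*Proof.* The cases exclude each other: if $n$ bounds the depths in a frontier, an $n$-approximation subsumes no member of it. We establish one of the cases effectively, by induction on $k$.

Suppose $E=\bot$. If $V$ is bounded, then by Proposition 5(b) all its subsumees have depth at most $\min(k,d(V))$. So $(E,V]$ itself is a frontier as in (i). If $V$ is unbounded, the concepts $V^{(n)}$ give (ii).

If $E$ is consistent and $k=0$, then $(E,V]$ is a frontier as in (i), by Proposition 5(a).

Now let $k\ge1$ and $E=\langle\ell,v,W\rangle$. We set up two kinds of subproblems.

*Values.* For each role $R$, put

$$u_R=V_R\sqcap\bigsqcap_{S\sqsupset R}v_S .$$

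Then $v_R\sqsubseteq u_R$, and both lie in $\mathcal K_{k-1}$. For $w\in(v_R,u_R]$, the triple $E_{R,w}=\langle\ell,v[R:=w],W\rangle$ is a description, and it belongs to $(E,V]$ by (1).

*Witnesses.* Let $W_0$ consist of the pairs $(S,H\sqcap v_S)$ for the witnesses $(S,H)$ of $V$. Since $E\sqsubseteq\exists S.(H\sqcap v_S)$, these concepts are consistent and $W_0\subseteq{\uparrow}W$. The pairs in $W_0$ are admissible for $v$. For every description with the same label and values as $E$, Proposition 2 gives

$$\langle\ell,v,W'\rangle\sqsubseteq V\iff W_0\subseteq{\uparrow}W'.\tag{2}$$

Call $p\in W$ *free* if $p\notin W_0$. As $W$ is an antichain, a free $p$ satisfies $p\notin{\uparrow}((W\setminus\{p\})\cup W_0)$.

Apply the induction hypothesis to $v_R\sqsubseteq u_R$ for every role $R$, and to $G\sqsubseteq v_R$ for every free $p=(R,G)$.

**Case 1: some $v_R\sqsubseteq u_R$ satisfies (ii).** Let $w$ be the $n$-approximation provided. Then $w\ne\top$ by Lemma 9(a), so $E_{R,w}\rightsquigarrow_\bot E$ by $[\forall\bot]$. By Lemma 9(b), $E_{R,w}$ is an $n$-approximation of $E$. It lies in $\mathcal K_k$, so (ii) holds.

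**Case 2: $G\sqsubseteq v_R$ satisfies (ii) for some free $p=(R,G)$.** Choose $m\ge n$ bounding the depths of the concepts in $W\cup W_0$. Let $G'$ be the $m$-approximation provided, and put

$$E'=\langle\ell,\ v,\ (W\setminus\{p\})\cup W_0\cup\{(R,G')\}\rangle .$$

Then $E'\in\mathcal K_k$, and $E\sqsubset E'\sqsubseteq V$ by (1) and (2). No pair of $(W\setminus\{p\})\cup W_0$ is $\le(R,G')$, since by Lemma 9(a) it would be $\le p$. So $(R,G')$ is a witness of $E'$.

Rule $[\exists\bot]$ now gives $E'\rightsquigarrow_\bot E'\sqcap\exists R.G=E$. By Lemma 9(b), $E'$ is an $n$-approximation of $E$, so (ii) holds.

**Case 3: all subproblems satisfy (i),** with frontiers $\Phi_R$ and $\Phi_p$. Let $\Phi$ consist of

- the concepts $\langle\ell',v,W\rangle$ for labels $\ell'\sqsupset\ell$ subsumed by the label of $V$;
- the concepts $E_{R,w}$ for $w\in\Phi_R$;
- for each free $p=(R,G)$, the concept $E_p=\langle\ell,v,W_p\rangle$, where

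$$W_p=(W\setminus\{p\})\cup\{(R,F):F\in\Phi_p\}\cup\{(S,G):S\sqsupset R\}.$$

The last construction extends the one for upper neighbours in $\mathcal{EL}$ [1, 8].

An admissible pair strictly above $p$ either has a role $S\sqsupset R$ or is $(R,F)$ with $F\in(G,v_R]$. Hence

$$\text{the admissible pairs in }{\uparrow}W_p\text{ are those in }{\uparrow}W\text{ other than }p.\tag{3}$$

By (2) and (3), $E_p\in(E,V]$. So $\Phi\subseteq(E,V]$. The induction hypothesis gives $\Phi\subseteq\mathcal K_k$ and the depth bound. (If $E$ and $V$ both have depth $0$, only concepts of the first kind occur.)

Now take any $F\in(E,V]$. If its label is not $\ell$, it subsumes a concept of the first kind.

If some value of $F$ differs from that of $E$, choose a most general $R$ with $F_R\ne v_R$. Then $F_R\sqsubseteq F_S=v_S$ for all $S\sqsupset R$, and $F_R\sqsubseteq V_R$. So $F_R\in(v_R,u_R]$, and $F$ subsumes some $E_{R,w}$ with $w\in\Phi_R$.

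Otherwise $F=\langle\ell,v,W'\rangle$, and some $p\in W$ lies outside ${\uparrow}W'$. By (2), $p$ is free. By (3), $W'\subseteq{\uparrow}W_p$, so $E_p\sqsubseteq F$. Thus $\Phi$ is a frontier. ∎

### 3.3 Properties of $\rho$

**Theorem 11.** *For every finite vocabulary and every taxonomy, $\rho$ has the following properties.*

1. ***Completeness.*** *If $D\sqsubset C$, a finite chain of $\rho$-steps leads from $C$ to $D$.*
2. ***Properness.*** *Every step is strict.*
3. ***Minimality.*** *Every step is a cover or a $\bot$-step. If $C\rightsquigarrow_\bot D$, then no finite chain of covers leads from $C$ to $D$.*
4. ***Effectiveness.*** *The relation $D\in\rho(C)$ is decidable. If the normal form of $C$ has $m$ value restrictions, then $C$ admits at most $m+1$ $\bot$-steps.*

*Proof.* 1. Choose $k$ with $C,D\in\mathcal K_k$. We claim that $D\in\rho(D_1)$ for some $D_1\in(D,C]\cap\mathcal K_k$.

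Apply Proposition 10 to $D\sqsubset C$. In case (ii), take any of the approximations. In case (i), the frontier is nonempty because $C\in(D,C]$. Let $D_1$ be a most specific member of it. A concept strictly between $D$ and $D_1$ would subsume a still more specific member, so $D_1\succ D$.

Repeating this with $D_1$ in place of $D$ builds an ascending chain in $\mathcal K_k$. The construction stops only at $C$, and by Proposition 5(c) it does stop.

2. Covers are strict, and strictness of $\bot$-steps follows by induction on the rules. For $[\exists\bot]$, note that $G\sqsubset E$ and $(R,E)$ is a witness, so $(R,G)\notin{\uparrow}W$.

3. Let $C=\langle\ell,v,W\rangle\rightsquigarrow_\bot D$. We prove two statements by induction on the rules:

- $(D,C]$ contains an $n$-approximation of $D$ for every $n$;
- no chain of covers leads from $C$ to $D$.

For $[\bot]$, these follow from Lemma 9(c) and (d).

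For $[\forall\bot]$, let $w'\in(w,v_R]$ be an $n$-approximation of $w$. Then $\langle\ell,v[R:=w'],W\rangle$ is a description in $(D,C]$, and it is an $n$-approximation of $D$ by Lemma 9(b). A chain of covers from $C$ to $D$ would induce one from $v_R$ to $w$, which is excluded by induction.

For $[\exists\bot]$, let $G_n\in(G,E]$ be an $n$-approximation of $G$. Since $(R,G)\notin{\uparrow}W$, the concept $\langle\ell,v,W\cup\{(R,G_n)\}\rangle$ lies in $(D,C]$. It is an $n$-approximation of $D$ by Lemma 9(b).

Here $C$ and $D$ have the same label and values. A chain of covers between them could therefore use only $[\exists]$, and each step would add exactly one admissible pair to ${\uparrow}W$. But the chain would have to add every $(R,G_n)$ with $n\ge d(C)$. Indeed, $D$ implies these pairs, and by Lemma 9(a) they lie outside ${\uparrow}W$. Their depths are unbounded, so there are infinitely many of them.

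4. The $\bot$-steps can be listed from the normal form, with at most one for the root and one for each value restriction. Finally, $C\succ D$ holds iff $D\sqsubset C$ and Proposition 10 returns the frontier $\{C\}$ for $D\sqsubset C$. ∎

This proves the conjecture of [3]. It also shows that $\rho$ gives up minimality only where every operator must. If $C\rightsquigarrow_\bot D$, then any refinement chain from $C$ to $D$, under any operator, contains a non-minimal step.

The assumption on the background knowledge cannot simply be dropped. A similar obstruction for $\mathcal{EL}$ is discussed in [8].

*Example 3.* Let $A$ and $P$ be the only symbols, and take the single axiom $A\sqsubseteq\exists P.A$. By the model construction of Proposition 2, a conjunct of a subsumer of $A$ is $\top$, or $A$, or $\forall P.F$ with $F=\top$, or $\exists P.F$ with $A\sqsubseteq F$. So the subsumers of $A$ form the chain

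$$A\sqsubset\exists P.A\sqsubset\exists P.\exists P.A\sqsubset\cdots\sqsubset\exists P.\exists P.\top\sqsubset\exists P.\top\sqsubset\top .$$

Any refinement chain from $\top$ to $A$ therefore has a non-minimal step. Yet no subsumer of $A$ can be written with $\bot$: every concept containing $\bot$ is empty in the one-element model with $A$ and a $P$-loop.

## 4 Testing reachability by minimal steps

One might expect covers to lead from $C$ to $D$ exactly when $[D,C]$ is finite. This is false.

*Example 4.* Let $A$ and $P$ be the only symbols and $\mathcal T=\emptyset$. Put

$$U=\exists P.\forall P.A,\qquad G_0=\exists P.\forall P.\bot,\qquad G=U\sqcap\forall P.\forall P.\neg A=G_0\sqcap\forall P.\forall P.\neg A .$$

Then

$$C=\forall P.\exists P.\top\sqcap\exists P.G_0\ \succ\ \forall P.U\sqcap\exists P.G_0\ \succ\ \forall P.U\sqcap\exists P.G=D .$$

The first step is $[\forall]$, since $\exists P.\top\succ U$. The second is $[\exists]$. Indeed, a concept in $(G,U]$ cannot have the value $\forall P.\neg A$, so it has the value $\top$ and subsumes $G_0$.

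Nevertheless, $[D,C]$ contains the infinitely many concepts $C\sqcap\exists P.(\forall P.\forall P.\neg A\sqcap\exists P.\forall P.E)$.

Although the interval may contain concepts of any depth, a chain of covers cannot visit them all.

**Theorem 12.** *If $C$ and $D$ have depth at most $n$, so does every concept on a chain of covers from $C$ to $D$. Hence it is decidable whether such a chain exists.*

*Proof.* Use induction on $n$. If $D=\bot$, then $C$ is bounded by Lemma 9(d), and Proposition 5(b) applies. If $D$ is consistent and $n=0$, Proposition 5(a) applies.

So let $D$ be consistent and $n\ge1$. For each role, the values along the chain form a chain of covers, up to repetitions. By induction they all have depth less than $n$.

Suppose some concept on the chain has depth greater than $n$, and let $M=\langle\ell,v,W\rangle$ be the last such concept. It has a witness $q=(S,H)$ with $d(H)\ge n$, and $q$ is not a witness of the next concept. The next step must therefore be $[\exists]$, adding a pair $p=(R,G)<q$. Since $p$ is a witness of the next concept, $d(G)<n$.

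All admissible pairs strictly above $p$ lie in ${\uparrow}W$, and $q$ is minimal in ${\uparrow}W$. So no admissible pair lies strictly between $p$ and $q$. As $(S,G)$ is admissible and $p\le(S,G)<q$, we get $S=R$. It follows that $H\succ G$.

Apply Proposition 10 to $G\sqsubseteq v_R$. In case (ii), a $d(M)$-approximation $G'$ would give $(R,G')\in{\uparrow}W$. Lemma 9(a) would then give $p\in{\uparrow}W$, which is false. So $G$ has a frontier in $v_R$ whose members have depth less than $n$. One of them lies in $(G,H]=\{H\}$, contradicting $d(H)\ge n$.

Decidability follows because there are finitely many concepts of depth at most $n$ and $\succ$ is decidable. ∎

For a top-down search starting at $\top$, the answer can be read off the normal form.

**Theorem 13.** *Let $C$ be $\bot$-free and $D\sqsubset C$. A chain of covers leads from $C$ to $D$ iff $D$ is $\bot$-free.*

*Proof.* If $D$ is $\bot$-free, then $[D,C]$ is finite by Proposition 5(a), so a chain exists.

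For the converse, it suffices to show that $C\succ D$ with $C$ $\bot$-free implies that $D$ is $\bot$-free. We use induction on $d(D)$. A $\bot$-free concept is unbounded, so $D\ne\bot$ by Lemma 9(d). Rule $[Lab]$ changes no filler. For $[\forall]$, apply the induction hypothesis to $v_R\succ w$.

Suppose $[\exists]$ adds $(R,G)$. If $G=v_R$, we are done. Otherwise, every member of $(G,v_R]$ subsumes a filler of $C$, by the maximality condition in $[\exists]$. By Proposition 5(a), $(G,v_R]$ is then a finite nonempty set of $\bot$-free concepts. A most specific member of it covers $G$. As $d(G)<d(D)$, the induction hypothesis shows that $G$ is $\bot$-free. ∎

Thus covers alone form a complete operator on the $\bot$-free concepts, and from $\top$ they reach no other concept.

## 5 Learning in DLs using $\rho$

Different search strategies call for different operators. The following variants inherit the minimality of $\rho$. The idea of giving up completeness for non-redundancy is that of Badea and Stanciu [4]. The use of improper steps to obtain local finiteness goes back, in DLs, to Lehmann and Hitzler [11].

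**Corollary 14.** *For every finite vocabulary and taxonomy there exist:*

*(a) a complete and proper upward operator whose steps are reversed $\rho$-steps;*

*(b) a weakly complete and proper operator, using only $\rho$-steps, that reaches each concept from $\top$ along exactly one chain;*

*(c) a complete and locally finite operator on concept expressions, each of whose steps is a $\rho$-step or preserves equivalence.*

*Proof.* (a) Reverse the steps of $\rho$.

(b) For $D\ne\top$, take the least $k$ with $D\in\mathcal K_k$. Fix as the parent of $D$ a concept $D_1\in\mathcal K_k$ given by the proof of Theorem 11(1) for $C=\top$. By Proposition 5(c), following parents leads to $\top$. Keep only the steps from parents to children.

(c) Let the expression $C$ have syntactic nesting depth $n$. Refine it to the normal forms of the finitely many $D\in\rho(C)$ with $d(D)\le n$, and to $C\sqcap\forall P.\cdots\forall P.\top$ with $n+1$ restrictions. Repeating the latter step eventually enables any given $\rho$-step. ∎

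Properness cannot be added in (c). Let $R_0$ be the conjunction of all primitive roles, and let $S$ be a most general role. By Proposition 6, all the concepts $\forall R_0.\cdots\forall R_0.\exists S.\top$ are covers of $\top$, so a proper and complete operator must produce each of them in one step. This is essentially the argument of [3] against local finiteness. Part (c) shows that it applies only to proper operators.

## 6 Conclusions

Over a finite vocabulary and a taxonomy, introducing $\bot$ is the only non-minimal operation that a complete $\mathcal{ALER}$ refinement operator needs. It suffices to apply it at one position of the reduced normal form, and only to an unbounded subconcept. Every such step bridges a gap that finitely many covers cannot bridge.

These results concern the order of the hypothesis space, and we make no claim of efficiency. Already in $\mathcal{EL}$, chains of covers can have non-elementary length [9]. We leave open the exact complexity of recognizing covers in $\mathcal{ALER}$, and whether Theorem 11 extends to acyclic terminologies with arbitrary necessary and sufficient definitions.
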